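\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\pspace}{\mathrm{PSPACE}}
\newcommand{\qfbapa}{\textsf{QFBAPA}}
\newcommand{\Th}{Th_{\exists^*}(\mathcal{D})}

\begin{document}

\title{Satisfiability of Symbolic Finite Automata\\ with Lookback and Cardinalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Satisfiability of symbolic finite automata with cardinality constraints is known to decompose into an existential sentence about polynomially many letters and a problem in Presburger arithmetic. We extend this decomposition to automata whose guards also see the previous letter, provided that their \emph{rigid paths}, those whose edges cannot be reconnected, have polynomial length. The condition is also necessary if the decomposition is to hold uniformly in the unary predicates. When the existential theory of the letters is in NP, we obtain NP-completeness for symbolic automata with one register and cardinalities, and for several larger classes.
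\end{abstract}

\section{Introduction}
\label{section:intro}

Symbolic finite automata (SFAs) handle large or infinite alphabets by placing a predicate on each transition \cite{DV21}. A cardinality constraint adds a linear condition on how many positions of the word satisfy given predicates. The satisfiability problem asks whether some accepted word meets the constraint.

Raya \cite{Raya23a} gave a decomposition of this problem in the style of Feferman and Vaught. One part is an existential sentence about polynomially many letters, and the other is an arithmetic condition on the positions. It places the problem in $\np$ whenever the existential theory of the letters is in $\np$. He then treated tree automata \cite{Raya23b}. The strongest result of this kind that we know is due to Hague, Je\.z and Lin \cite{HJL24}. They obtain existential formulae of polynomial size for symbolic automata and grammars with \emph{parameters}, that is, registers that are never overwritten. Figueira and Lin \cite{FL22} study a related model over the integers, with parameters and counting of data values.

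For the automata covered by these decompositions, the letters can be chosen independently once the transitions and the parameters are fixed. One can then count transitions with a Presburger formula \cite{SSMH04} and reduce the number of different letters with a theorem of Eisenbrand and Shmonin \cite{ES06}. This argument is lost as soon as a guard compares two consecutive letters, even if it only asks them to be different. Such comparisons appear in the automata of Czyba, Spinrath and Thomas \cite{CST15} and in symbolic register automata \cite{DFSS19}. They cannot be allowed without restriction, since over tuples of integers they simulate counter machines. For alphabets with equality only, Parikh images of one-register automata are known to be rational \cite{HJLP21}, but that result does not concern overlapping predicates.

Our \textbf{main contribution} is to determine exactly how far the decomposition extends to automata with \emph{lookback}, whose guards are quantifier-free formulae in the previous and the current letter. Call a path of configurations \emph{rigid} if there is no other way to match the sources of its edges with their targets. The \emph{rigidity} $\delta$ of an automaton is the supremum of the lengths of its rigid paths. We prove the following.
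\begin{itemize}
\item If $\delta<\ell$, where $\ell\ge2$, and the constraint has $r$ cardinality terms, then there is a decomposition that uses $O(r\ell^3\log^2(2r\ell))$ letters (Theorem~\ref{thm:main}). So the $\np$ bound of \cite{Raya23a} holds for every class of polynomial rigidity (Corollary~\ref{cor:complexity}).
\item A class of transition systems has existential decompositions of polynomial size that are valid for all interpretations of the unary predicates \emph{if and only if} it has polynomial rigidity (Corollary~\ref{cor:exact}).
\item Rigidity is polynomial for symbolic automata with one register, for a fixed number of nested blocks of registers with disequality tests of bounded width, and for polynomial disequations between consecutive letters of fixed dimension (Corollary~\ref{cor:classes}).
\end{itemize}
An SFA with $m$ transitions has $\delta\le m$, with or without parameters. Thus the first item contains the $\np$ bound of \cite{Raya23a} and that of \cite{HJL24} for automata. To our knowledge, the $\np$ bounds given by the third item are new, already for one register. We do not treat grammars, and for automata without lookback the number of letters in \cite{HJL24} is smaller than ours.

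The proof uses several known ideas. Describing a run by a short path with iterated loops is standard in the study of Parikh images, see \cite{KT10}. The use of \cite{ES06} for cardinality constraints is due to Kun\v{c}ak and Rinard \cite{KR07}. Erd\H{o}s and S\'ark\"ozy \cite{ES92} used sunflowers to find disjoint sets with equal sums. Rigidity applies the notion of a uniquely restricted matching \cite{GHL01} to the edges of a path. The new step is an exchange argument that shortens a run when ordinary pumping is unavailable, by distributing deletions and repetitions over many different parts of the run.

\textbf{Organisation of the paper.} Section~\ref{section:automata} defines the automata. Section~\ref{section:rigid} introduces rigidity and proves the exchange argument. Section~\ref{section:decision} derives the decomposition and the complexity bounds. Section~\ref{section:necessity} proves the converse. Section~\ref{section:classes} bounds the rigidity of concrete classes, and Section~\ref{section:conclusion} lists some open questions.

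\section{Symbolic Finite Automata with Lookback}
\label{section:automata}

We write $[n]=\{1,\ldots,n\}$ and take logarithms in base two. Fix a first-order structure with non-empty domain $\D$, and let $\Th$ be its existential theory. A \emph{letter} is a tuple in $\D^e$, where $e$ is given in unary as part of the input. A \emph{predicate} is a quantifier-free formula in one letter. A \emph{guard} $\psi(x,y)$ is a quantifier-free formula in two letters: the previous letter $x$ and the current letter $y$.

\begin{definition}
A \emph{transition system} $T=(Q,\Delta)$ consists of a finite set of states $Q$ and a finite set $\Delta$ of transitions $(q,\psi,q')$, where $q,q'\in Q$ and $\psi$ is a guard. We write $|T|$ for the length of its description and $\psi_{q,q'}$ for the disjunction of the guards from $q$ to $q'$.

A \emph{configuration} is a pair in $Q\times\D^e$. There is an edge $(q,a)\to(q',b)$ if $\psi_{q,q'}(a,b)$ holds. A \emph{path} of length $n$ is a sequence of configurations $v_0\to v_1\to\cdots\to v_n$, with repetitions allowed.
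\end{definition}

As in \cite{Raya23a}, cardinality constraints are written in $\qfbapa$ \cite{KR07}. Its set terms are Boolean combinations of set variables inside a universe $\U$. Its formulae are Boolean combinations of inclusions between set terms and of Presburger atoms. These atoms may use integer variables, constants in binary and cardinalities $|b|$ of set terms.

\begin{definition}
An \emph{automaton with lookback and cardinalities} $M$ consists of a transition system $T$, an initial state $q_0$, a set of final states $Q_f$, predicates $\iota,\omega,\phi_1,\ldots,\phi_k$, and a $\qfbapa$ formula $F$ with set variables $S_1,\ldots,S_k$ and $P_q$ for $q\in Q$.

A path $(q_0,d_0)\to\cdots\to(q_n,d_n)$ is an \emph{accepting run} on $d_1\ldots d_n$ if $\iota(d_0)$ and $\omega(d_n)$ hold, $q_n\in Q_f$, and $F$ holds for some values of its integer variables when
\[
\U=[n],\qquad S_i=\{p\in[n]\mid\phi_i(d_p)\},\qquad P_q=\{p\in[n]\mid q_p=q\}.
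\]
We call $M$ \emph{satisfiable} if it has an accepting run.
\end{definition}

The SFAs with cardinalities of \cite{Raya23a} are obtained when $e=1$, $\iota=\omega=\top$, no guard mentions $x$, and $F$ does not use the sets $P_q$. Registers are modelled by additional components of the letter, which hold their contents after each step. A parameter is a component that every guard keeps unchanged.

\begin{example}
\label{ex:register}
A \emph{one-register symbolic automaton} reads an input satisfying a unary predicate, may test whether it is equal to or different from the register, and may store it. Write a letter as $(y_1,y_2)$, where $y_1$ is the register and $y_2$ the input. A transition that leaves the register unchanged has a guard of the form
\[
x_1=y_1\land\theta(y).
\]
This includes storing an input that was tested equal to the register. Every other transition has a guard of the form $\theta(y)$ or $x_1\ne y_1\land\theta(y)$, where $\theta$ implies $y_1=y_2$.

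For instance, over the integers, take the guards $x_1\ne y_1\land y_1=y_2$ and $x_1=y_1\land 0<y_2<y_1$. They describe blocks that consist of a header followed by smaller positive numbers, where consecutive headers differ. As this shows, $\theta$ may relate the input to the register by any quantifier-free formula.
\end{example}

Replacing each inclusion $b\subseteq b'$ by $|b\setminus b'|=0$, as in \cite{KR07}, we write $F$ in the form
\[
H(|b_1|,\ldots,|b_r|),
\]
where $H$ is an existential Presburger formula and $1\le r=O(|F|)$. Whether a position belongs to $b_t$ depends only on its configuration $v$. We record these $r$ memberships in a vector $\gamma(v)\in\{0,1\}^r$. The \emph{weight} of a path $v_0\ldots v_n$ is $\sum_{p=1}^n\gamma(v_p)$. A run satisfies $F$ exactly when its weight satisfies $H$.

\section{Rigid Paths and Path Schemes}
\label{section:rigid}

Number the edges of a path $v_0\ldots v_n$ so that edge $i$ is $v_{i-1}\to v_i$.

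\begin{definition}
The \emph{exchange graph} of the path has vertex set $[n]$. It has an arc from $i$ to $j$ if $i\ne j$ and $v_{i-1}\to v_j$ is an edge. The path is \emph{rigid} if its exchange graph has no directed cycle. The \emph{rigidity} $\delta(T)\in\N\cup\{\infty\}$ is the supremum of the lengths of the rigid paths of $T$. A class of transition systems has \emph{polynomial rigidity} if $\delta(T)$ is bounded on it by a polynomial in $|T|$.
\end{definition}

A path is rigid exactly when it has a \emph{ranking}: a bijection $\eta\colon[n]\to[n]$ with $\eta(i)<\eta(j)$ for every arc from $i$ to $j$. Every contiguous subpath of a rigid path is rigid. Note that $\delta(T)$ does not depend on the counted predicates or on $F$.

\begin{example}
In an SFA, two edges that use the same transition form a cycle of length two in the exchange graph. Hence $\delta(T)\le|\Delta|$. With one state and the guard $x<y$ over the integers, every arc goes from a smaller to a larger index. Hence $\delta(T)=\infty$, although every reachable configuration is reachable in at most one step.
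\end{example}

An arc from $i$ to $j$ with $i<j$ allows us to delete the factor $v_i\ldots v_{j-1}$. An arc with $j<i$ allows us to repeat the factor $v_j\ldots v_{i-1}$. A cycle of length two therefore gives a factor that can be both deleted and repeated, as in the pumping lemma. Longer cycles need not give such a factor.

\begin{example}
\label{ex:triangle}
Take four configurations $u,a,b,v$, with edges from $u$ to $a$ and $b$, from $a$ and $b$ to $v$, and between $a$ and $b$ in both directions. The exchange graph of $uabv$ is a directed triangle. We may delete $a$, delete $b$, or repeat $ab$. We may not delete $ab$, nor repeat $a$ or $b$ alone.
\end{example}

The three changes of weight in Example~\ref{ex:triangle} sum to zero, but they cannot all be made in one place. We will make them in different places. For this we use the following two results.

\begin{lemma}[Eisenbrand and Shmonin \cite{ES06}]
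\label{lem:es}
Let $X\subseteq\Z^r$ be a finite set of vectors whose entries have absolute value at most $K\ge1$. Every non-negative integer combination of $X$ is a non-negative integer combination of at most $2r\log(4rK)$ elements of $X$.
\end{lemma}

\begin{lemma}[Bell, Chueluecha and Warnke \cite{BCW21}, refining \cite{ALWZ21}]
\label{lem:sunflower}
There is a constant $C\ge4$ such that, for all integers $\ell,s\ge2$, every family of at least $(C\ell\log s)^s$ distinct sets of size $s$ contains $\ell$ sets whose pairwise intersections all coincide.
\end{lemma}

The next lemma is the argument of \cite{ES92}, stated for vectors.

\begin{lemma}
\label{lem:sums}
For $\kappa\ge1$ and $\ell\ge2$ there is a number $W(\kappa,\ell)=O(\kappa\ell\log^2(2\kappa\ell))$ with the following property. Every sequence of at least $W(\kappa,\ell)$ vectors in $\{-\ell,\ldots,\ell\}^\kappa$ has $\ell$ pairwise disjoint non-empty sets of indices on which the vectors have the same sum.
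\end{lemma}

\begin{proof}
Put $u=2\kappa\ell\ge4$, $s=\lceil4\kappa\log u\rceil$ and $W=\lceil2Cs\ell\log s\rceil$. We have $2s\ell+1\le5u\log u+1\le u^4$. So a sum of $s$ vectors takes one of at most $(2s\ell+1)^\kappa\le2^s$ values. The number of sets of $s$ indices is at least
\[
\binom{W}{s}\ge(W/s)^s\ge2^s(C\ell\log s)^s .
\]
Thus at least $(C\ell\log s)^s$ of these sets have the same sum. Choose $\ell$ of them by Lemma~\ref{lem:sunflower} and remove their common intersection. The resulting sets are pairwise disjoint and have equal sums. They are non-empty because the chosen sets were distinct and of the same size.
\end{proof}

For the rest of this section, fix an integer $\ell\ge2$ with $\ell>\delta(T)$.

\begin{definition}
A \emph{loop} of a path $v_0\ldots v_n$ is a pair $(i,j)$ with $1\le i\le j\le n$ and $v_j\to v_i$. It \emph{covers} the positions $i,\ldots,j$, and it is \emph{short} if $j-i<\ell$. A \emph{path scheme} consists of a path, called its \emph{skeleton}, and a multiplicity $z_{ij}\in\N$ for each short loop of the skeleton. A loop is \emph{active} if its multiplicity is positive. The weight of the scheme is
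\begin{equation}
\label{eq:weight}
\sum_{p=1}^n\gamma(v_p)+\sum_{(i,j)}z_{ij}\sum_{p=i}^j\gamma(v_p).
\end{equation}
\end{definition}

To \emph{expand} a scheme, insert $(v_{i+1}\ldots v_jv_i)^{z_{ij}}$ after position $i$, for each loop $(i,j)$. Every inserted piece returns to $v_i$, so several pieces can be inserted at the same position. The result is a path with the endpoints of the skeleton and with weight~(\ref{eq:weight}). Expansion works in the same way for loops that are not short.

\begin{lemma}[Exchange lemma]
\label{lem:exchange}
There is a number $N(r,\ell)=O(r\ell^3\log^2(2r\ell))$, depending only on $r$ and $\ell$, such that every path of $T$ has the same endpoints and weight as some path scheme whose skeleton has length at most $N(r,\ell)$.
\end{lemma}

\begin{proof}
The given path is itself a scheme, with all multiplicities zero. Among the schemes with its endpoints and weight, choose one whose skeleton $v_0\ldots v_n$ is shortest. The weights of short loops lie in $\{0,\ldots,\ell\}^r$. By Lemma~\ref{lem:es}, we can change the multiplicities so that at most $A=\lceil2r\log(4r\ell)\rceil$ loops are active.

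\emph{Windows.} For $0\le w<\lfloor n/\ell\rfloor$, window $w$ is the subpath $v_{w\ell}\ldots v_{(w+1)\ell}$. Its \emph{interior} consists of the positions strictly between its ends. Call a window \emph{free} if no active loop covers a position of its interior. A short loop meets at most two interiors, so all but at most $2A$ windows are free. We show that there are fewer than $W=W(r\ell,\ell)$ free windows. This gives $n<\ell(W+2A)$, and we can take the right-hand side as $N(r,\ell)$. Suppose, then, that at least $W$ windows are free.

\emph{Operations.} Put $\sigma(i)=\sum_{p=1}^{i-1}\gamma(v_p)$. Let $i$ and $j$ be edges of the same free window, with an arc from $i$ to $j$. This arc defines an operation on the scheme.
\begin{itemize}
\item If $i<j$, delete the positions $i,\ldots,j-1$ from the skeleton. The result is a path because $v_{i-1}\to v_j$.
\item If $j<i$, then $(j,i-1)$ is a short loop. Increase its multiplicity by one, leaving the skeleton unchanged.
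\end{itemize}
In both cases the weight changes by $\sigma(i)-\sigma(j)\in\{-\ell,\ldots,\ell\}^r$. In both cases the positions deleted or covered lie in the interior of the window. Hence the ends of all windows are kept, and every loop that was active remains a contiguous factor of the skeleton. It follows that we can perform one operation in each of several free windows simultaneously. The result is a scheme with the same endpoints, and the changes of weight add up.

\emph{Cycles.} A window has length $\ell>\delta(T)$, so it is not rigid. In each free window $w$, fix a simple cycle of its exchange graph. This cycle has at most $\ell$ arcs, and at least one goes from a smaller to a larger index. List the corresponding operations, starting with a deletion. Pad the list to length $\ell$ with operations that do nothing. Let $o_{w,t}$ be the change of weight caused by operation $t$ of the list. The differences $\sigma(i)-\sigma(j)$ cancel around a cycle, so
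\begin{equation}
\label{eq:cycle}
o_{w,1}+\cdots+o_{w,\ell}=0.
\end{equation}

\emph{The exchange.} Apply Lemma~\ref{lem:sums} to the vectors $(o_{w,1},\ldots,o_{w,\ell})\in\{-\ell,\ldots,\ell\}^{r\ell}$. We obtain pairwise disjoint non-empty sets $X_1,\ldots,X_\ell$ of free windows on which these vectors have the same sum. For every $t\in[\ell]$, perform operation $t$ in each window of $X_t$. By the equality of the sums and by~(\ref{eq:cycle}), the total change of weight is
\[
\sum_{t=1}^{\ell}\sum_{w\in X_t}o_{w,t}
=\sum_{t=1}^{\ell}\sum_{w\in X_1}o_{w,t}
=\sum_{w\in X_1}\sum_{t=1}^{\ell}o_{w,t}=0 .
\]
No operation lengthens the skeleton, and those performed in $X_1$ shorten it. This contradicts the choice of the scheme.
\end{proof}

\section{Decision Procedure for Satisfiability with Cardinalities}
\label{section:decision}

For $\beta\in\{0,1\}^k$, let $\phi^\beta$ be the conjunction of the $\phi_i$ with $\beta(i)=1$ and the $\lnot\phi_i$ with $\beta(i)=0$. All configurations $(q,d)$ satisfying $\phi^\beta(d)$ have the same weight, which we denote by $\gamma(q,\beta)$. It is found by evaluating $b_1,\ldots,b_r$ as propositional formulae.

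\begin{theorem}
\label{thm:main}
Let $M$ be an automaton with lookback and cardinalities, with transition system $T$. Let $\ell\ge2$ be an integer with $\delta(T)<\ell$. Then $M$ is satisfiable if and only if there are
\begin{itemize}
\item a number $n\le N(r,\ell)=O(r\ell^3\log^2(2r\ell))$,
\item states $q_1,\ldots,q_n$ with $q_n\in Q_f$, and bit-strings $\beta_1,\ldots,\beta_n\in\{0,1\}^k$,
\item a set $\Lambda$ of pairs $(i,j)$ with $1\le i\le j\le n$,
\end{itemize}
such that both of the following sentences are true:
\begin{equation}
\label{eq:letters}
\begin{split}
\exists d_0,\ldots,d_n.\ &\iota(d_0)\land\omega(d_n)\land
\bigwedge_{p=1}^n\big(\psi_{q_{p-1},q_p}(d_{p-1},d_p)\land\phi^{\beta_p}(d_p)\big)\\
&\land\bigwedge_{(i,j)\in\Lambda}\psi_{q_j,q_i}(d_j,d_i),
\end{split}
\end{equation}
\begin{equation}
\label{eq:counts}
\exists z\in\N^\Lambda.\ H\Big(\sum_{p=1}^n\gamma(q_p,\beta_p)+\sum_{(i,j)\in\Lambda}z_{ij}\sum_{p=i}^j\gamma(q_p,\beta_p)\Big).
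\end{equation}
\end{theorem}

Sentence~(\ref{eq:letters}) is an existential sentence about the letters. It asks for a skeleton that has the loops listed in $\Lambda$. Sentence~(\ref{eq:counts}) is an existential Presburger sentence, since the vectors $\gamma(q_p,\beta_p)$ are constants. It asks how often each loop is taken. The two sentences share no variables.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$\Rightarrow)$ Apply Lemma~\ref{lem:exchange} to an accepting run. Let $(q_0,d_0)\ldots(q_n,d_n)$ be the skeleton obtained, $\Lambda$ its set of active loops, and $\beta_p$ the bit-string satisfying $\phi^{\beta_p}(d_p)$. The skeleton has the endpoints of the run, so $q_n\in Q_f$ and the letters $d_p$ witness~(\ref{eq:letters}). The scheme has the weight of the run, so its multiplicities witness~(\ref{eq:counts}).

$\Leftarrow)$ Witnesses for~(\ref{eq:letters}) give a path that meets the initial and final conditions and has every pair in $\Lambda$ as a loop. Expand it with multiplicities witnessing~(\ref{eq:counts}). The resulting path has the same endpoints, and its weight satisfies $H$. It is therefore an accepting run.
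\end{proof}

A \emph{non-deterministic reduction} is a non-deterministic polynomial-time procedure in which each branch either rejects or outputs an instance of the target problem. The input must be positive exactly when some branch outputs a positive instance. Both $\np$ and $\pspace$ are closed under such reductions.

\begin{corollary}
\label{cor:complexity}
Let $\K$ be a non-empty class of transition systems of polynomial rigidity. Satisfiability of automata with lookback and cardinalities whose transition system is in $\K$ has a non-deterministic reduction to $\Th$. In particular:
\begin{itemize}
\item If $\Th\in\np$, then the problem is $\np$-complete.
\item If $\Th$ belongs to a class closed under non-deterministic reductions, then so does the problem.
\end{itemize}
\end{corollary}

\begin{proof}
Choose $\ell$ from the polynomial bound and guess the data listed in Theorem~\ref{thm:main}. Verify~(\ref{eq:counts}), using that existential Presburger arithmetic is in $\np$, and output~(\ref{eq:letters}). For hardness, fix $T\in\K$, make the initial state final and take $\iota=\omega=\top$. Then $F$ can express any integer programme through its integer variables.
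\end{proof}

For an SFA, sentence~(\ref{eq:letters}) splits into independent satisfiability tests for single predicates. So in that case we need only the operations of an effective Boolean algebra, as in \cite{Raya23a}.

The hypothesis $\delta(T)<\ell$ can itself be tested with the decision procedure for the letters. A rigid path of length $\ell$ exists if and only if, for some states $q_0,\ldots,q_\ell$ and some bijection $\eta\colon[\ell]\to[\ell]$,
\[
\exists d_0,\ldots,d_\ell.\ \bigwedge_{i=1}^{\ell}\psi_{q_{i-1},q_i}(d_{i-1},d_i)\land\bigwedge_{\eta(j)<\eta(i)}\lnot\psi_{q_{i-1},q_j}(d_{i-1},d_j).
\]
We can increase $\ell$ until no such path exists. Hence, if $\Th$ is decidable, a single algorithm decides satisfiability for all automata of finite rigidity, without being given a bound. In this respect rigidity plays the role that the recurrence diameter plays in bounded model checking \cite{BCCZ99}.

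\section{Necessity of Polynomial Rigidity}
\label{section:necessity}

Like the decomposition in \cite{Raya23a}, Theorem~\ref{thm:main} uses nothing about the meaning of the counted predicates. We now show that no decomposition with this property reaches beyond polynomial rigidity.

\begin{definition}
An automaton $M$ is \emph{schematic} if $\iota,\omega,\phi_1,\ldots,\phi_k$ are fresh predicate symbols on letters, which do not occur in the guards. A \emph{uniform decomposition} of $M$ is an existential sentence over the structure of the letters, Presburger arithmetic and these symbols, which under every interpretation of the symbols is true exactly when $M$ is satisfiable.
\end{definition}

\begin{theorem}
\label{thm:lower}
Suppose that $T=(Q,\Delta)$ has a rigid path of length $n\ge1$. Then there is a schematic automaton $M$ with transition system $T$, of size polynomial in $|T|$ and $\log n$, such that:
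\begin{enumerate}
\item Under some interpretation of its symbols, that path is the only accepting run.
\item Every uniform decomposition of $M$ contains at least $n/|Q|$ occurrences of these symbols.
\end{enumerate}
\end{theorem}

The idea is to turn a ranking into a weight. Every departure from the rigid path follows an arc of the exchange graph and so increases the rank. One linear equation can then exclude all departures.

\begin{proof}
Let the path be $v_0\ldots v_n$, with $v_j=(q_j,d_j)$, and let $\eta$ be a ranking. The configurations $v_1,\ldots,v_n$ are distinct, since $v_i=v_j$ would give arcs in both directions between $i$ and $j$. Set $\eta(n+1)=0$ and define
\[
c(v_j)=n+\eta(j)-\eta(j+1)\in[2n]\qquad\text{for }j\in[n].
\]
Set $c(v)=0$ for all other configurations.

Take $q_0$ as the initial state and $q_n$ as the only final state. Interpret $\iota$ as $\{d_0\}$ and $\omega$ as $\{d_n\}$. We use one counted predicate with set variable $S_*$, also interpreted as $\{d_n\}$. For each $q\in Q$ and each integer $a$ with $0\le a\le\log(2n)$, we use a counted predicate $\phi_{q,a}$ with set variable $S_{q,a}$. It holds of $d$ if bit $a$ of $c(q,d)$ is one. Writing $B_a=\bigcup_{q\in Q}(P_q\cap S_{q,a})$, let $F$ be
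\begin{equation}
\label{eq:force}
\bigcup_aB_a=\U\quad\land\quad|P_{q_n}\cap S_*|=1\quad\land\quad\sum_a2^a|B_a|=n\,|\U|+\eta(1).
\end{equation}
The size of $M$ is as claimed.

\emph{Part 1.} The given path is accepting, because $\sum_{j=1}^nc(v_j)=n^2+\eta(1)$. Conversely, consider an accepting run of length $t$. By the first conjunct of~(\ref{eq:force}), its configurations at positions $1,\ldots,t$ belong to $\{v_1,\ldots,v_n\}$. By the second conjunct and the final condition, $t\ge1$ and $v_n$ occurs among these positions only at $t$. So the run is $v_{j_0}\ldots v_{j_t}$, where $j_0=0$, $j_t=n$ and $1\le j_p<n$ for $0<p<t$.

For each $p\in[t]$, either $j_p=j_{p-1}+1$, or the exchange graph has an arc from $j_{p-1}+1$ to $j_p$. Hence $\eta(j_p)-\eta(j_{p-1}+1)$ is zero in the first case and positive in the second. Since $j_0=0$ and $\eta(j_t+1)=0$, we have
\[
\sum_a2^a|B_a|=\sum_{p=1}^tc(v_{j_p})=nt+\eta(1)+\sum_{p=1}^t\big(\eta(j_p)-\eta(j_{p-1}+1)\big).
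\]
The third conjunct of~(\ref{eq:force}) forces the last sum to vanish. Thus $j_p=p$ for all $p$, and the run is the given path.

\emph{Part 2.} At least $n/|Q|$ of the letters $d_1,\ldots,d_n$ are distinct. Suppose that a uniform decomposition $\Phi$ contains fewer occurrences of the fresh symbols. It is true under the interpretation above, so fix witnesses for its quantifiers. Under these witnesses, some letter $d_j$ with $j\in[n]$ is not the argument of any of the occurrences. Remove $d_j$ from all the predicates $\phi_{q,a}$. The sentence $\Phi$ remains true, so $M$ still has an accepting run.

By the first conjunct of~(\ref{eq:force}), this run does not use $d_j$ at any positive position. It is therefore also accepting under the original interpretation, and it differs from the given path. This contradicts Part~1.
\end{proof}

\begin{corollary}
\label{cor:exact}
For a class $\K$ of transition systems, the following are equivalent.
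\begin{itemize}
\item $\K$ has polynomial rigidity.
\item The schematic automata $M$ with transition system in $\K$ have uniform decompositions of size bounded by a polynomial in $|M|$.
\end{itemize}
\end{corollary}

\begin{proof}
$\Rightarrow)$ We write the condition of Theorem~\ref{thm:main} as one sentence. Take a disjunction over $n\le N(r,\ell)$, and represent the $q_p$ and $\beta_p$ by variables with values in $\{0,1\}$. In place of $\Lambda$, use a variable $z_{ij}\ge0$ for every $i\le j$, and require $z_{ij}=0$ or $\psi_{q_j,q_i}(d_j,d_i)$. Position $p$ contributes either $0$ or $1+\sum_{i\le p\le j}z_{ij}$ to $|b_t|$, according to the $t$-th bit of $\gamma(q_p,\beta_p)$. This case distinction is a Presburger formula with one new variable. The resulting sentence is existential and has polynomial size. Neither the sentence nor $\delta(T)$ depends on the interpretation of the symbols.

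$\Leftarrow)$ By Theorem~\ref{thm:lower}, there is a constant $a$ such that $n\le|T|\,(|T|+\log n)^a$ whenever $T\in\K$ has a rigid path of length $n\ge1$. Here we may assume $|T|\ge2$. It follows that $n\le|T|(2|T|)^a+O(|T|\sqrt n)$, which bounds $n$ by a polynomial in $|T|$.
\end{proof}

Corollary~\ref{cor:exact} does not exclude efficient procedures that exploit a particular theory. However, beyond polynomial rigidity, cardinalities can raise the complexity even when the theory is propositional logic.

\begin{proposition}
\label{prop:order}
Let $\D=\{0,1\}$, with both constants. Consider automata all of whose guards have the form $x<y\land\theta(y)$, where $<$ is the lexicographic order. Satisfiability is in $\np$ when $F=\top$. It is $\pspace$-hard with five states and a single constraint $|\U|=K$.
\end{proposition}

\begin{proof}
If a run of length $n$ has the same state at positions $i<j<n$, we can delete positions $i+1,\ldots,j$, by transitivity. So for $F=\top$ it suffices to guess a run of length at most $|Q|$.

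For hardness, let $L\in\pspace$. Cai and Furst \cite{CF91} show that there are a polynomial $p$ and maps $f_{w,i}\colon[5]\to[5]$, for $0\le i<K=2^{p(|w|)}$, computable in polynomial time from $w$ and $i$, with the following property: $w\in L$ if and only if applying $f_{w,0},\ldots,f_{w,K-1}$ in this order takes $1$ to $1$.

Given $w$, build a circuit that computes $f_{w,i}$ from $i$. Call a letter \emph{valid} if it consists of a leading $1$, the bits of some $i$, and the values of all gates on input $i$. Validity is a quantifier-free condition, and there is exactly one valid letter for each $i$. The guard from $q$ to $q'$ says that $x<y$, that $y$ is valid, and that the output recorded in $y$ maps $q$ to $q'$. Let $1$ be the initial and the only final state, let $\iota$ select the all-zero letter, and take $\omega=\top$. A run of length $K$ must list all valid letters in increasing order. It is accepting exactly when $w\in L$.
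\end{proof}

\section{Automata of Polynomial Rigidity}
\label{section:classes}

Rigidity can often be bounded by inspecting one guard at a time.

\begin{definition}
The \emph{triangular rank} $\tau(\nu)$ of a binary relation $\nu$ is the supremum of the lengths of the sequences $(a_1,b_1),\ldots,(a_t,b_t)$ such that $\nu(a_i,b_i)$ holds for all $i$ and $\nu(a_i,b_j)$ fails for all $j<i$.
\end{definition}

Equality on an infinite domain has infinite triangular rank. It can nevertheless be used in guards, provided that the equalities are nested.

\begin{lemma}
\label{lem:levels}
Let $\approx_0,\ldots,\approx_h$ be equivalence relations on letters, where $\approx_0$ relates all letters and $\approx_{j+1}$ refines $\approx_j$. Suppose that each transition of $T$ is assigned a level $j$ and has a guard of the form $x\approx_jy\land\nu(x,y)$, with $\tau(\nu)$ finite. Let $\tau_j$ be the sum of $\tau(\nu)$ over the transitions of level $j$. Then
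\[
\delta(T)<\prod_{j=0}^h(1+\tau_j).
\]
\end{lemma}

\begin{proof}
Take a rigid path and a ranking, and choose a transition for each edge. Put $\Pi_j=\prod_{i=j}^h(1+\tau_i)$ and $\Pi_{h+1}=1$. We show by downward induction on $j$ that a subpath using only levels at least $j$ has length at most $\Pi_j-1$. For $j=h+1$ such a subpath has no edges.

Let $j\le h$. All letters of the subpath are $\approx_j$-equivalent. Fix a transition of level $j$, with relation $\nu$. List the edges of the subpath that use it by increasing rank, and let $(a_1,b_1),\ldots,(a_t,b_t)$ be their pairs of letters. If $\nu(a_i,b_{i'})$ held for some $i'<i$, the same transition would give an arc that decreases the rank. Hence $t\le\tau(\nu)$.

The subpath therefore has at most $\tau_j$ edges of level $j$. They separate at most $\tau_j+1$ subpaths that use only higher levels. The total length is at most $\tau_j+(\tau_j+1)(\Pi_{j+1}-1)=\Pi_j-1$.
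\end{proof}

The last two bounds below are instances of the usual linear independence argument for triangular matrices.

\begin{lemma}
\label{lem:rank}
Triangular rank satisfies the following bounds.
\begin{enumerate}
\item $\tau(\top)=1$, and $\tau(\alpha(x)\land\theta(y)\land\nu)\le\tau(\nu)$ for all predicates $\alpha$ and $\theta$.
\item $\tau(\nu\lor\nu')\le\tau(\nu)+\tau(\nu')$.
\item A conjunction of $c$ disequations $f_l(x)\ne g_l(y)$, for arbitrary terms $f_l$ and $g_l$, has triangular rank at most $2^c$.
\item Let $\D$ be a subring of a field. A positive Boolean combination $\nu$ of polynomial disequations $f_l(x,y)\ne0$, whose degrees sum to at most $s$, has $\tau(\nu)\le\binom{s+e}{e}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case, let $(a_i,b_i)_{i\in[t]}$ be a sequence as in the definition.

(1) The first claim is immediate. For the second, every $a_i$ satisfies $\alpha$ and every $b_j$ satisfies $\theta$. So the same sequence works for $\nu$.

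(2) Split the sequence in two, according to whether $\nu(a_i,b_i)$ holds. One part works for $\nu$ and the other for $\nu'$.

(3) Identify the finitely many elements $f_l(a_i)$ and $g_l(b_j)$ with rational numbers, injectively. The $t\times t$ matrix with entries $\prod_{l=1}^c(f_l(a_i)-g_l(b_j))$ is triangular with non-zero diagonal, so it has rank $t$. Expanding the product writes it as a sum of $2^c$ matrices of rank at most one.

(4) Let $p_j(x)$ be the product of the polynomials $f_l(x,b_j)$ for which $f_l(a_j,b_j)\ne0$. Then $p_j(a_j)\ne0$. If $p_j(a_i)\ne0$, every disequation true at $(a_j,b_j)$ is true at $(a_i,b_j)$, and so $\nu(a_i,b_j)$ holds by positivity. Thus $p_j(a_i)=0$ for $j<i$, and $p_1,\ldots,p_t$ are linearly independent. They have degree at most $s$ in $e$ variables, so they lie in a space of dimension $\binom{s+e}{e}$.
\end{proof}

\begin{corollary}
\label{cor:classes}
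The following classes have polynomial rigidity. For each of them, satisfiability with cardinalities is $\np$-complete whenever $\Th\in\np$. Below, $\alpha$ and $\theta$ stand for arbitrary predicates.
\begin{enumerate}
\item SFAs with any number of parameters.
\item One-register symbolic automata with any number of parameters, with guards as in Example~\ref{ex:register}.
\item For fixed $h$ and $c$, automata whose letters are divided into $h$ blocks of components and whose guards have the form
\[
(x\text{ and }y\text{ agree on the first }j\text{ blocks})\land\alpha(x)\land\theta(y)\land\nu(x,y).
\]
Here $0\le j\le h$, the blocks may have any size, and $\nu$ is a disjunction of conjunctions of at most $c$ disequations $f(x)\ne g(y)$.
\item For fixed $e$, and $\D$ a subring of a field, automata with guards $\alpha(x)\land\theta(y)\land\nu(x,y)$. Here $\nu$ is either $x=y$ or a positive Boolean combination of polynomial disequations, with exponents in unary.
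\end{enumerate}
\end{corollary}

\begin{proof}
Let $m=|\Delta|$. We combine Lemmas~\ref{lem:levels} and~\ref{lem:rank}. In (1), let $\approx_1$ be agreement on the parameters. This gives $\delta(T)\le m$. In (2), let also $\approx_2$ be agreement on the parameters and the register. Then $\tau_0=0$, $\tau_1\le2m$ and $\tau_2\le m$, so $\delta(T)<(2m+1)(m+1)$. In (3), let $\approx_j$ be agreement on the first $j$ blocks. This gives $\delta(T)<(1+2^c|T|)^{h+1}$. In (4), let $\approx_1$ be equality. This gives $\delta(T)<\big(1+m\binom{|T|+e}{e}\big)(1+m)$. The complexity bound follows from Corollary~\ref{cor:complexity}.
\end{proof}

Item (3) describes variables with nested scopes. Within its scope, a variable may occur freely in predicates, including those that are counted, and it may be chosen afresh any number of times. Without disequations, this is close in spirit to Presburger arithmetic with a bounded nesting of stars \cite{PK08,HZ19}. The bound on $h$ is needed for polynomial rigidity: $h$ guards of this form increment an $h$-bit counter, which gives a rigid path of length $2^h-1$. Item (4) applies, for example, to linear integer arithmetic with any number of linear disequations in a guard.

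Finally, we can say exactly which single relations may be used to compare arbitrary components of consecutive letters.

\begin{corollary}
Let $R$ be a quantifier-free definable binary relation on $\D$. Let $\K_R$ be the class of transition systems with guards $\alpha(x)\land\theta(y)$ or $\alpha(x)\land\theta(y)\land R(x_i,y_j)$. The schematic automata over $\K_R$ have uniform decompositions of polynomial size if and only if $\tau(R)$ is finite.
\end{corollary}

\begin{proof}
If $\tau(R)$ is finite, Lemma~\ref{lem:levels} with $h=0$ gives $\delta(T)\le|\Delta|\max(1,\tau(R))$. Otherwise take $e=2$, one state and the guard $R(x_2,y_1)$. Given a sequence $(a_i,b_i)_{i\in[n]}$ as in the definition of $\tau(R)$, put $d_p=(b_p,a_{p+1})$ for $0\le p\le n$, with $b_0$ and $a_{n+1}$ arbitrary. These letters form a path. An arc from $i$ to $j$ requires $R(a_i,b_j)$ and hence $i<j$, so the path is rigid. As $n$ is arbitrary, this transition system has infinite rigidity. In both cases Corollary~\ref{cor:exact} applies.
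\end{proof}

\section{Conclusion}
\label{section:conclusion}

The decomposition of symbolic automata with cardinalities does not require the letters of a word to be independent. It is enough that every path of some polynomial length can be reconnected in a second way, and for uniform decompositions of polynomial size this is also necessary. The upper bound distributes the arcs of exchange cycles over disjoint sets of windows with equal sums. The lower bound encodes a ranking of a rigid path in a linear constraint.

Two questions remain open. The first is the exact dependence of the number of letters on the rigidity, which our bounds place between linear and, up to logarithmic factors, cubic. The second is whether a similar characterisation holds for the tree automata of \cite{Raya23b} and the grammars of \cite{HJL24}, once a node may be compared with its children.

\end{document}
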